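# Feasibility implies exactness: a SDP relaxation of fixed-voltage optimal power flow with storage and controllable loops

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a multi-period optimal active power flow problem with fixed voltage magnitudes, under the usual bound on the line angles. The network may contain storage units, DC links and loops, provided that each loop of AC lines carries an ideal phase shifter. The injections have arbitrary lower and upper bounds, and the cost is a nondecreasing function of the injections. The standard relaxation drops the rank constraints and allows simultaneous charging and discharging. We prove that it has the same Pareto-front and the same optimal value as the original problem whenever the latter is feasible. This was known for trees without storage. Feasibility is NP-hard to decide in our setting. Nevertheless, for convex costs, every local minimizer is global, and two convex programs turn any feasible point into a global minimizer. The proof shows that a linking property passes from the devices of a network to any interconnection of them. We also characterize the devices that can be combined with lossy lines without losing exactness. For any other piecewise polyhedral device, combined with lossy links, optimization is NP-hard even when a feasible point is given.

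**Keywords** Optimal power flow · Energy storage · Convex relaxation · Pareto-front · Linking property

**Mathematics Subject Classification** 90C22 · 90C26 · 90C35 · 90C60

## 1 Introduction

An optimal power flow (OPF) problem asks for the cheapest operating point of an electrical network. Losses make it non-convex: a line dissipates exactly the power prescribed by the power flow equations, and a battery dissipates a fixed share of what it charges or discharges. The usual convex relaxations allow both to dissipate more. For a line, one removes a rank constraint and obtains a semi-definite program (SDP) (Bai et al. 2008). For a battery, one allows charging and discharging at the same time.

These fictitious losses bring no benefit if the cost is nondecreasing and the injections have no lower bounds. This hypothesis, called load over-satisfaction, underlies the exactness theorems for meshed networks with phase shifters (Sojoudi and Lavaei 2012; Farivar and Low 2013). However, it excludes fixed loads, must-run generation and the energy balance of a battery.

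For storage, the relaxation can be inexact (Arroyo et al. 2020). The exactness conditions that we know of involve prices or penalties (Li et al. 2016; Garifi et al. 2020), or an optimal trajectory of the relaxed problem (Liu et al. 2026).

Lavaei et al. (2014) found a result of another kind. On a tree with fixed voltage magnitudes and moderate angles, the SDP relaxation is exact for arbitrary two-sided bounds as soon as the problem is feasible [see also Low (2014)]. Desveaux and Handa (2023) pointed out a gap in the argument and gave a complete proof. That proof relies on the fact that, on a tree, the injections determine the flows. This fails on a loop. It also fails on a radial feeder with two batteries, because they create loops in the time-expanded graph.

The goal of this paper is to show that the tree is not needed, and to identify what is. We consider fixed voltage magnitudes, the same angle bound, any number of periods, storage units and DC links, and any topology in which each AC loop carries a phase shifter. The cost depends only on the injections and is nondecreasing. Reactive power limits and ramp limits are not included. We obtain the following results.

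- If the problem is feasible, the relaxation has the same Pareto-front and the same optimal value.
- If moreover the cost is convex, every local minimizer is global. Two convex programs give a global minimizer from any state that satisfies the lower bounds.
- Finding such a state is NP-hard, already with two batteries.
- Further devices, with any number of terminals, can be added without losing exactness if and only if each of them passes a test that involves this device alone. If a piecewise polyhedral device fails the test, optimization with convex nondecreasing costs is NP-hard even from a feasible point.

The main ingredient is the *linking property*: if the upper bounds can be met and the lower bounds can be met, then both can be met at once. The name and the idea come from combinatorial optimization, where the property is classical for lossless flows and generalized polymatroids (Ford and Fulkerson 1962; Frank 2011). We show that it is preserved when arbitrary compact sets, convex or not, are interconnected. To our knowledge, this fact and its consequences for OPF are new.

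Section 2 presents the model and its relaxation. Section 3 introduces the Pareto-front and the linking property. Section 4 treats a single device, and Sect. 5 a general network. Section 6 proves the converse and the complexity results. Section 7 concludes.

## 2 Modeling of the network

### 2.1 Geometry of the network

Let $S=\{1,\dots,m\}$ be the set of *nodes*. A node is a bus in a given period, or the reservoir of a storage unit in a given period. Periods have unit length.

The nodes are connected by a finite set $E$ of *devices*. A device $e$ has $n_e$ terminals, each attached to a node. It is described by a non-empty compact set $\mathcal F_e\subset\mathbb R^{n_e}$, which contains the vectors of active powers that it can draw through its terminals. A *state* is an element of

$$\mathcal F=\prod_{e\in E}\mathcal F_e. \tag{1}$$

We write $x_e$ for the block of a state $x$ that belongs to device $e$, and $x_\tau$ for its entry at terminal $\tau$.

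The connectivity matrix $A$ has $A_{i\tau}=1$ if terminal $\tau$ is attached to node $i$, and $A_{i\tau}=0$ otherwise. The vector of injections is $P=Ax$.

Inequalities between vectors are componentwise, and $[l,u]=\{y: l\le y\le u\}$.

### 2.2 Physical formulation

**AC lines.** A line $\{i,k\}$ has admittance $g-jb$ with $g,b>0$, and the voltage magnitudes $V_i,V_k>0$ are fixed. If the angle across the line is $\theta$, the line draws from node $i$ the power

$$F_{ik}(\theta)=V_i^2g+V_iV_k(b\sin\theta-g\cos\theta). \tag{2}$$

Its thermal limit amounts to a bound $|\theta|\le\overline\theta$, so that

$$\mathcal F_e=\{(F_{ik}(\theta),F_{ki}(-\theta)) : |\theta|\le\overline\theta\}.$$

The first assumption below is that of Desveaux and Handa (2023).

**Assumption A₁** *Every AC line satisfies $0<\overline\theta\le\arctan(b/g)$.*

**Assumption A₂** *Every cycle of AC lines contains a line with an ideal phase shifter, that is, a lossless one with unrestricted angle.*

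Under A₂, the lines without phase shifter form a forest. Any choice of angles on this forest comes from nodal angles, and the phase shifters then realize any angles on the other lines. This justifies the product (1). Radial networks satisfy A₂ without any phase shifter.

**Converters and DC links.** A converter has efficiencies $\eta^\pm\in\,]0,1]$ and capacities $c^\pm\ge0$. It works in one direction at a time:

$$\mathcal F_e=\{(z^+-\eta^-z^-,\ z^--\eta^+z^+) : 0\le z^\pm\le c^\pm,\ z^+z^-=0\}. \tag{3}$$

When $c^\pm=c$ and $\eta^\pm=\eta$, we call it a *link* of capacity $c$ and efficiency $\eta$.

**Storage units.** Over $T$ periods, a storage unit has reservoir nodes $r_1,\dots,r_{T+1}$. A converter joins its bus in period $t$ to $r_t$. A *carry-over* device joins $r_t$ to $r_{t+1}$, with

$$\mathcal F_e=\{(s_t,-\rho s_t):\underline s_t\le s_t\le\overline s_t\},\qquad \rho\in\,]0,1]. \tag{4}$$

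The injection at $r_1$ is fixed to the initial charge. The injections at $r_2,\dots,r_T$ are fixed to zero, which gives the usual balance $s_t=\rho s_{t-1}+\eta^+z_t^+-z_t^-$. Bounds at $r_{T+1}$ express the terminal condition.

Let $\underline P\le\overline P$ be vectors of $\mathbb R^m$, and let $J:\mathbb R^m\to\mathbb R$ be continuous and nondecreasing. The problem of interest is

$$\min\ J(Ax)\quad\text{s.t.}\quad x\in\mathcal F,\quad \underline P\le Ax\le\overline P. \tag{OPF}$$

### 2.3 Semi-definite relaxation

For a line, let $W$ be the hermitian matrix of order 2 with diagonal $(V_i^2,V_k^2)$ and $W_{12}=V_iV_ke^{j\theta}$. The two flows are

$$V_i^2g+b\operatorname{Im}W_{12}-g\operatorname{Re}W_{12},\qquad V_k^2g-b\operatorname{Im}W_{12}-g\operatorname{Re}W_{12}. \tag{5}$$

The constraints are $W\succeq0$, $\operatorname{Re}W_{12}\ge V_iV_k\cos\overline\theta$ and $\operatorname{rank}W=1$. Let $\widehat{\mathcal F}_e$ be the set of flows obtained without the rank constraint. On a tree, this is equivalent to the SDP relaxation written with one matrix for the whole network (Low 2014).

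For a converter, $\widehat{\mathcal F}_e$ is the set (3) without the constraint $z^+z^-=0$. For a carry-over device, $\widehat{\mathcal F}_e=\mathcal F_e$. With $\widehat{\mathcal F}=\prod_e\widehat{\mathcal F}_e$, the relaxed problem is

$$\min\ J(Ax)\quad\text{s.t.}\quad x\in\widehat{\mathcal F},\quad \underline P\le Ax\le\overline P. \tag{R-OPF}$$

The feasible injections of the two problems form the sets

$$\mathcal P=A\mathcal F\cap[\underline P,\overline P],\qquad \widehat{\mathcal P}=A\widehat{\mathcal F}\cap[\underline P,\overline P].$$

## 3 Pareto-front and linking property

We write $x\wedge y$ and $x\vee y$ for the componentwise minimum and maximum. For $D\subset\mathbb R^n$, we set $D^\uparrow=D+\mathbb R^n_+$. If $D$ describes a device, then $D^\uparrow$ describes the same device with unlimited extra dissipation.

**Definition 1** The *Pareto-front* $\mathcal O(D)$ is the set of points $x\in D$ such that $y\in D$ and $y\le x$ imply $y=x$. A function $f$ is *strictly increasing* if $f(y)<f(x)$ whenever $y\le x$ and $y\ne x$.

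The following is a variant of Proposition 4 in Desveaux and Handa (2023).

**Proposition 1** *Let $X\subset Y\subset\mathbb R^n$.*

1. *If $Y\subset X^\uparrow$, then $\mathcal O(X)=\mathcal O(Y)$, and every nondecreasing function has the same infimum on $X$ and on $Y$.*
2. *If $Y$ is compact and $\mathcal O(Y)\subset X$, then $Y\subset X^\uparrow$.*

*Proof*

1. A point $y\in\mathcal O(Y)$ lies above some $x\in X$. Hence $y=x$, and $y\in\mathcal O(X)$. Conversely, let $x\in\mathcal O(X)$ and $y\in Y$ with $y\le x$. There is $x'\in X$ with $x'\le y$. Then $x'=x$, so $y=x$. The claim on the infima is immediate.
2. Given $y\in Y$, minimize the sum of the coordinates on $\{y'\in Y:y'\le y\}$. A minimizer belongs to $\mathcal O(Y)$, hence to $X$. □

**Definition 2** A non-empty compact set $D\subset\mathbb R^n$ is *linked* if, for all $l\le u$ in $\mathbb R^n$,

$$(\exists x\in D,\ x\le u)\ \text{ and }\ (\exists x^\star\in D,\ x^\star\ge l)\quad\Longrightarrow\quad D\cap[l,u]\ne\varnothing .$$

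It is *regular* if it is linked and $D^\uparrow$ is convex.

A product of linked sets is linked, since the definition can be applied to each factor. The set $D^\uparrow$ is convex if and only if $\operatorname{conv}(D)\subset D^\uparrow$.

## 4 Network of one device

### 4.1 A sufficient condition

**Lemma 1** *Let $h$ be continuous and nonincreasing on a box $[\underline z,\overline z]\subset\mathbb R^{n-1}$. Then its graph $D=\{(z,h(z))\}$ is linked. If $h$ is convex, then $D$ is regular.*

*Proof* Let $l=(l',l_n)\le u=(u',u_n)$. Suppose that $(z,h(z))\le u$ and $(z^\star,h(z^\star))\ge l$. Set $z^0=l'\vee\underline z$ and $z^1=u'\wedge\overline z$.

Since $l'\le z^\star\le\overline z$ and $\underline z\le z\le u'$, we have $z^0\le z^1$. Moreover $z^0\le z^\star$ and $z\le z^1$, so $h(z^0)\ge l_n$ and $h(z^1)\le u_n$. By continuity, $h$ takes a value in $[l_n,u_n]$ on the segment from $z^0$ to $z^1$. This segment lies in $[l',u']$, so $D$ meets $[l,u]$.

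If $h$ is convex, then $\operatorname{conv}(D)$ lies in the epigraph of $h$, hence in $D^\uparrow$. □

### 4.2 Lines, converters and storage

**Lemma 2** *Under A₁, each set $\mathcal F_e$ of Sect. 2.2 is the graph of a continuous, convex and strictly decreasing function on an interval. In particular it is regular. Moreover, $\widehat{\mathcal F}_e$ is compact and convex, and*

$$\mathcal F_e\subset\widehat{\mathcal F}_e\subset\mathcal F_e^\uparrow. \tag{6}$$

*Proof* For a line, the derivatives of the two flows with respect to $\theta$ are

$$V_iV_k(b\cos\theta+g\sin\theta)\qquad\text{and}\qquad -V_iV_k(b\cos\theta-g\sin\theta).$$

By A₁, the first is positive and the second is negative for $|\theta|<\overline\theta$. The slope of the curve is $-(b-g\tan\theta)/(b+g\tan\theta)$, which increases with $\theta$. This proves the first claim.

Without the rank constraint, $W_{12}$ ranges over the convex hull of the arc $\{V_iV_ke^{j\theta}:|\theta|\le\overline\theta\}$. Since (5) is affine, $\widehat{\mathcal F}_e=\operatorname{conv}(\mathcal F_e)$, which gives (6).

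A converter is the graph of $h(x)=\max(-\eta^+x,-x/\eta^-)$ on $[-\eta^-c^-,c^+]$. For $0\le z^\pm\le c^\pm$, the number $z^+-\eta^-z^-$ lies in this interval. Since $h$ is subadditive,

$$h(z^+-\eta^-z^-)\le h(z^+)+h(-\eta^-z^-)=z^--\eta^+z^+ .$$

This gives (6). The case of (4) is immediate. □

### 4.3 Uncongested areas

Lemma 1 also lets us treat a whole area as one device. Suppose that the area can accept, within all its limits, any vector $z$ of a box at its first $n-1$ terminals, and that it then draws $h(z)$ at the last one. If $h$ is continuous, nonincreasing and convex, the area operated on this box is regular, whatever its topology and its voltage model. Here is a case with loops and no phase shifter in which these properties hold.

**Lemma 3** *Consider a connected graph of AC lines on $n$ buses, with fixed magnitudes and $\overline\theta\le\arctan\min(b/g,g/b)$ on each line. Let $\Theta$ be the set of nodal angles $\theta\in\mathbb R^n$ that respect the line limits, and let $P_i(\theta)=\sum_{k\sim i}F_{ik}(\theta_i-\theta_k)$. Suppose that $(P_1,\dots,P_{n-1})$ takes on $\Theta$ every value of a box $B$. Then*

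$$D=\{P(\theta):\theta\in\Theta,\ (P_1,\dots,P_{n-1})(\theta)\in B\}$$

*is regular.*

*Proof* We first show that, for $\theta,\theta'\in\Theta$,

$$P(\theta)\le P(\theta')\quad\Longrightarrow\quad P(\theta)=P(\theta'). \tag{7}$$

Let $i$ maximize $\theta_i-\theta'_i$. Then $\theta_i-\theta_k\ge\theta'_i-\theta'_k$ for every neighbor $k$. The functions $F_{ik}$ are strictly increasing and $P_i(\theta)\le P_i(\theta')$, so all these inequalities are equalities. Hence the neighbors of $i$ are maximizers too. By connectedness $\theta-\theta'$ is constant, which proves (7).

By (7), $D$ is the graph of a nonincreasing function $h$ on $B$. This graph is compact, so $h$ is continuous.

Finally $F_{ik}''(\theta)=V_iV_k(g\cos\theta-b\sin\theta)\ge0$ within the line limits, so each $P_i$ is convex on $\Theta$. Every point $(z,y)\in\operatorname{conv}(D)$ therefore lies above some $P(\theta)$ with $\theta\in\Theta$. By (7), $y<h(z)$ is impossible. Thus $h$ is convex, and Lemma 1 applies. □

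Monotonicity arguments of this kind are standard in uniqueness proofs [see Park et al. (2021)]. The convexity of (2) for $|\theta|\le\arctan(g/b)$ is used in Baldick (2006).

## 5 General network

In this section the devices are arbitrary, unless stated otherwise. For a state $x^\star$, we define the convex function

$$\Phi(x)=\sum_\tau\max(x^\star_\tau-x_\tau,0). \tag{8}$$

It depends on $x$ only through $x\wedge x^\star$.

**Theorem 1** *If every set $\mathcal F_e$ is linked, then $A\mathcal F$ is linked. More precisely, let $l\le u$, and let $x^\star\in\mathcal F$ satisfy $Ax^\star\ge l$. Then every minimizer $x$ of $\Phi$ on $\{x\in\mathcal F:Ax\le u\}$ satisfies $Ax\ge l$.*

*Proof* Suppose that $(Ax)_i<l_i$ at some node $i$. Since $(Ax^\star)_i\ge l_i$, some terminal $\tau$ attached to $i$ has $x_\tau<x^\star_\tau$. Set

$$\varepsilon=\min\big(x^\star_\tau-x_\tau,\ u_i-(Ax)_i\big)>0,$$

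and let $y$ be obtained from $x$ by adding $\varepsilon$ to the entry $\tau$. Then $Ay\le u$ and $\Phi(y)=\Phi(x)-\varepsilon$.

The vector $y$ need not be a state. However, the product $\mathcal F$ is linked, and it contains $x\le y$ and $x^\star\ge y\wedge x^\star$. So there is a state $x'$ with

$$y\wedge x^\star\le x'\le y .$$

The matrix $A$ is nonnegative, hence $Ax'\le u$. Moreover $x'\wedge x^\star=y\wedge x^\star$, hence $\Phi(x')=\Phi(y)<\Phi(x)$. This contradicts the choice of $x$.

By compactness, a minimizer exists as soon as some state satisfies $Ax\le u$. Therefore $A\mathcal F$ is linked. □

We call *reference state* any $x^\star\in\mathcal F$ with $Ax^\star\ge\underline P$. Every feasible point of (OPF) is a reference state. The notion involves neither the upper bounds nor the cost.

**Theorem 2** *Suppose that every set $\mathcal F_e$ is linked and satisfies (6). If a reference state exists, in particular if (OPF) is feasible, then*

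$$\widehat{\mathcal P}\subset\mathcal P^\uparrow\qquad\text{and}\qquad\mathcal O(\mathcal P)=\mathcal O(\widehat{\mathcal P}).$$

*Problems (OPF) and (R-OPF) then have the same optimal value. If $J$ is strictly increasing, they have the same optimal injection vectors.*

*Proof* Let $p=A\hat x\in\widehat{\mathcal P}$ with $\hat x\in\widehat{\mathcal F}$. By (6) there is a state $x\le\hat x$, and it satisfies $Ax\le p$. Theorem 1 with $l=\underline P$ and $u=p$ gives a point of $A\mathcal F$ in $[\underline P,p]$. This point belongs to $\mathcal P$. Hence $\mathcal P\subset\widehat{\mathcal P}\subset\mathcal P^\uparrow$, and Proposition 1 applies.

The last claim holds because the minimizers of a strictly increasing function lie on the Pareto-front. □

Unlike on a tree, a solution of the relaxed problem need not be a state. For example, join two nodes by two links of capacity $1$ and efficiency $1/2$, and fix the injections to $(0.3,0)$. The relaxed problem can use the first link alone, with $z^+=0.4$ and $z^-=0.2$. A physical solution has to send $0.4$ through one link and $0.2$ back through the other. The next result performs such a rerouting in general.

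**Proposition 2** *Suppose that every set $\mathcal F_e$ is linked and satisfies (6). Let $x^\star$ be a reference state, let $p\in\widehat{\mathcal P}$, and let $\hat x$ be a solution of*

$$\min\ \Phi(x)\quad\text{s.t.}\quad x\in\widehat{\mathcal F},\quad Ax\le p. \tag{9}$$

*For each device, the set $\mathcal F_e\cap[\hat x_e\wedge x_e^\star,\hat x_e]$ is non-empty. Any choice of the blocks $x_e$ in these sets gives a state with $\underline P\le Ax\le p$.*

*Proof* The linked set $\mathcal F_e$ contains $x_e^\star\ge\hat x_e\wedge x^\star_e$, and by (6) it contains a point below $\hat x_e$. This proves the first claim.

The resulting state satisfies $Ax\le A\hat x\le p$ and $\Phi(x)=\Phi(\hat x)$. Since $\mathcal F\subset\widehat{\mathcal F}$, it minimizes $\Phi$ among the states with $Ax\le p$. Theorem 1 gives $Ax\ge\underline P$. □

Problem (9) is convex when the sets $\widehat{\mathcal F}_e$ are. For the devices of Sect. 2.2, the last step only intersects a curve with a rectangle.

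We turn to local minimizers. Their relation to exact relaxations is studied by Zhou and Low (2022). Here it is enough to apply Theorem 1 in a small box.

**Theorem 3** *Suppose that every set $\mathcal F_e$ is regular. Let $x$ and $y$ be feasible for (OPF), and let $t\in[0,1]$. Then there is a feasible state $x^t$ such that*

$$\|x^t-x\|_\infty\le t\|y-x\|_\infty\qquad\text{and}\qquad Ax^t\le(1-t)Ax+tAy .$$

*Consequently, if $J$ is convex and nondecreasing, every local minimizer of (OPF) is global.*

*Proof* Let $z=(1-t)x+ty$ and $\mathcal G_e=\mathcal F_e\cap[x_e\wedge z_e,\ x_e\vee z_e]$. This set contains $x_e$.

A non-empty intersection of a linked set $D$ with a box $[l',u']$ is linked. Indeed, suppose that it contains a point below $u$ and a point above $l$, with $l\le u$. Then $l\vee l'\le u\wedge u'$, and the same two points show that $D$ meets $[l\vee l',u\wedge u']$. Hence $\mathcal G_e$ is linked.

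Since $z_e\in\operatorname{conv}(\mathcal F_e)\subset\mathcal F_e^\uparrow$, the set $\mathcal F_e$ has a point below $z_e$. It also contains $x_e\ge x_e\wedge z_e$. So it has a point $a_e\in[x_e\wedge z_e,z_e]$, and $a_e\in\mathcal G_e$.

We now have $Aa\le Az$, $Ax\ge\underline P$ and $\underline P\le Az\le\overline P$. Theorem 1, applied to the devices $\mathcal G_e$, gives $x^t\in\prod_e\mathcal G_e$ with $\underline P\le Ax^t\le Az$. This state has the required properties.

Finally, if $J(Ay)<J(Ax)$, then $J(Ax^t)\le(1-t)J(Ax)+tJ(Ay)<J(Ax)$ for every $t>0$. Since $x^t\to x$ as $t\to0$, the state $x$ is not a local minimizer. □

On a forest we recover the stronger conclusion of Desveaux and Handa (2023).

**Proposition 3** *Suppose that A₁ holds, that the devices are those of Sect. 2.2 and form a forest on $S$, and that $J$ is strictly increasing. If (OPF) is feasible, every solution of (R-OPF) belongs to $\mathcal F$.*

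*Proof* Let $\hat x$ be a solution. By Theorem 2 there is a state $x$ with $Ax=A\hat x$. By (6) there is a state $a\le\hat x$, so $Aa\le Ax$.

Suppose that $a\ne x$. By Lemma 2, on each device with $a_e\ne x_e$, the state $a$ exceeds $x$ at exactly one terminal. Orient the device away from this terminal. The resulting oriented forest has a node $i$ with at least one outgoing arc and no incoming arc. There $(Aa)_i>(Ax)_i$, a contradiction.

Hence $x=a\le\hat x$. Together with $Ax=A\hat x$, this gives $x=\hat x$. □

This covers a radial feeder with one storage unit over any horizon, since its time-expanded graph is a tree. In that case, a non-physical solution of (R-OPF) proves that (OPF) is infeasible.

We now collect the results for the physical model.

**Theorem 4** *Consider a network of AC lines with fixed voltage magnitudes, DC links and storage units, under Assumptions A₁ and A₂. Let $J$ be convex and nondecreasing. There are three cases.*

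1. *If (R-OPF) is infeasible, then (OPF) is infeasible.*
2. *If there is no reference state, then (OPF) is infeasible.*
3. *Otherwise (OPF) is feasible, it has the same Pareto-front and optimal value as (R-OPF), and all its local minimizers are global. From any reference state, a global minimizer is obtained by solving the convex programs (R-OPF) and (9) and adjusting each device separately.*

*Proof* The first two cases are clear. In the third, Lemma 2 allows us to apply Theorems 2 and 3. Take for $p$ the injection vector of a solution of (R-OPF). Proposition 2 gives a feasible state of cost at most $J(p)$, which is therefore optimal. □

**Remark 1** Suppose that the magnitudes vary in intervals of positive numbers, and that the relaxed angle limit is written $|\operatorname{Im}W_{12}|\le\tan\overline\theta\,\operatorname{Re}W_{12}$. Following Lavaei et al. (2014), freeze the magnitudes at their values in a relaxed solution. Each $W_{12}$ then ranges over the convex hull of its arc and of $0$. The flows (5) at $W_{12}=0$ lie above those at $\theta=0$, so (6) still holds. By Theorem 2, there is no gap if a reference state exists *at these magnitudes*. This condition is stronger than feasibility.

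## 6 Sharpness of the results

### 6.1 The devices that preserve exactness

The next theorem shows that regularity cannot be weakened, even if every device is replaced by its convex hull.

**Theorem 5** *For a non-empty compact set $D\subset\mathbb R^n$, the following statements are equivalent.*

1. *The set $D$ is regular.*
2. *For every network made of the device $D$ and of AC lines satisfying A₁ and A₂, and for all bounds such that $\mathcal P\ne\varnothing$,*
$$\mathcal O(\mathcal P)=\mathcal O\big(A\operatorname{conv}(\mathcal F)\cap[\underline P,\overline P]\big).$$

*Proof* If $D$ is regular, the convex hulls of all the devices satisfy (6), and Theorem 2 applies.

Assume the second statement. We claim that $D$ meets $[l,u]$ whenever $l\le u$ and there are $y\in\operatorname{conv}(D)$ and $x^\star\in D$ with $y\le u$ and $x^\star\ge l$.

Attach the terminals of $D$ to nodes $1,\dots,n$, with bounds $[l,u\vee x^\star]$. Join each of these nodes to a new node of its own by an AC line with unit magnitudes. Fix the injections of the new nodes to zero.

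In a feasible state, each line has angle zero and draws nothing. Omitting the new nodes, we get $\mathcal P=D\cap[l,u\vee x^\star]$. This set contains $x^\star$.

The two ends of the arc of a line have the same total loss $\lambda=2g(1-\cos\overline\theta)$, and their second coordinates have opposite signs. The convex hull of the arc therefore contains $(\lambda,0)$, and hence $[0,\lambda]\times\{0\}$. Multiply $g$ and $b$ by a common factor so that $\lambda\ge\max_i(l_i-y_i)$. Then $y\vee l$ is a feasible injection of the convexified problem. By Proposition 1, the set $\mathcal P$ has a point below $y\vee l\le u$. This proves the claim.

Taking $y\in D$ shows that $D$ is linked. Taking any $y\in\operatorname{conv}(D)$ and $x^\star\in D$, with $u=y$ and $l=y\wedge x^\star$, shows that $\operatorname{conv}(D)\subset D^\uparrow$. □

The following devices are not linked. Each of them therefore destroys exactness in some feasible instance.

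- **Ramp limits.** Over two periods, consider the generator $\{x\in[-1,0]^2:|x_1-x_2|\le1/2\}$. It contains $(-1,-1)$ and $(0,0)$, but not the intermediate point $(0,-1)$.
- **Rigid couplings.** The same three points rule out $\{(s,s):-1\le s\le0\}$. This set describes cogeneration, or a decision shared by two scenarios.
- **Congested loops without phase shifter.** Take a triangle of lines with equal admittances and unit magnitudes, with limit $\delta$ on line $\{1,2\}$. For a fixed small $\phi>0$, the nodal angles $(-\phi,-\phi,0)$ and $(\phi,\phi,0)$ give points $x$ and $x^\star$ with $x_1=x_2<0<x_1^\star=x_2^\star$. Linking would give a point with $P_1=x_1^\star$ and $P_2=x_2$. This is impossible for small $\delta$, because $|P_1-P_2|=O(\delta)$.

### 6.2 Complexity

We use the NP-complete Partition problem (Garey and Johnson 1979): given positive integers $w_1,\dots,w_q$ with sum $2M$, decide whether some of them sum to $M$. As in Lehmann et al. (2016), the first reduction forces each device to an end of its arc.

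**Proposition 4** *Deciding whether (OPF) is feasible, or whether a reference state exists, is NP-hard for each of the following classes:*

1. *two nodes joined by parallel links;*
2. *two nodes joined by parallel AC lines with phase shifters, under A₁;*
3. *one bus with two storage units whose discharge limits depend on the period.*

*Proof* Let $D$ be a link of capacity $1$ and rational efficiency $\eta<1$, or an AC line with unit magnitudes and rational $g$, $b$, $\sin\overline\theta$, $\cos\overline\theta$. In both cases the loss $x_1+x_2$ is maximal exactly at the two ends of $D$. These have the form $(s,-r)$ and $(-r,s)$ with $s>r>0$.

Join two nodes by the devices $w_1D,\dots,w_qD$, and fix both injections to $(s-r)M$. The total loss must then be $2(s-r)M$, which is its maximum, so every device is at an end. Let $M_1$ be the total weight of the devices at the end $(s,-r)$. Then $P_1=(s+r)M_1-2rM$, which equals $(s-r)M$ if and only if $M_1=M$. The instance is thus feasible if and only if Partition has a solution.

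For the third class, take $q$ periods and fix the bus injections to zero. Both units have $\rho=1$, the same efficiencies with $\eta^+\eta^-=\eta$, and discharge limit $c^-=w_t$ in period $t$. Their other limits are too wide to bind. In period $t$, one reservoir gives up some $z\in[0,w_t]$ and the other gains $\eta z$. The period thus acts as a link of capacity $w_t$ between the reservoirs. Requiring each unit to lose $(1-\eta)M$ over the horizon reproduces the first instance.

In all three cases the relaxed problem is feasible: take the average of the two extreme operating points of each link, line or period. By Theorem 4, feasibility is therefore equivalent to the existence of a reference state. □

So the feasibility test given by Proposition 3 has no polynomial-time analogue for two batteries, unless P = NP. With regular devices, this difficulty does not affect the optimization. The last theorem shows that with any other piecewise polyhedral device it does.

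**Theorem 6** *Fix a non-empty finite union $D\subset\mathbb R^n$ of rational polytopes. Consider the instances of (OPF) with rational data whose devices are links and copies of $D$. Suppose that $J$ is convex and nondecreasing, with its epigraph given as the projection of a rational polyhedron, and that a feasible state is part of the input.*

1. *If $D$ is regular, a global minimizer can be computed in polynomial time.*
2. *Otherwise, computing the optimal value is NP-hard.*

*Proof* If $D$ is regular, relax it to $\operatorname{conv}(D)$. Then (R-OPF) and (9) are linear programs, and the last step of Proposition 2 amounts to one linear program for each polytope of each device. For the second statement, we distinguish two cases.

**1st case: $D$ is not linked.** There are $l\le u$ such that $D$ misses $[l,u]$, although it has a point below $u$ and a point $x^\star\ge l$. After enlarging the box slightly, we may take $l$, $u$ and $x^\star$ rational. The number

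$$\sigma^\star=\min\{\sigma\ge0: D\cap[l-\sigma\mathbf 1,u]\ne\varnothing\}$$

is rational and positive. Define $\kappa$ by $\frac34\kappa M=\sigma^\star$, and set $d=\kappa M/4$.

Attach the terminals of $D$ to nodes $1,\dots,n$. Join each node $i$ to a new node of its own by links of efficiency $1/2$ and capacities $\kappa w_1,\dots,\kappa w_q$. Fix the injection of the new node to $\kappa M/2$.

Let $X$ and $Y$ be the total powers sent into these links by node $i$ and by the new node. The balance at the new node gives $Y=(X+\kappa M)/2$. The links therefore draw $X-Y/2=\frac34X-d$ from node $i$.

Since $X+Y\le2\kappa M$, we have $X\le\kappa M$. Equality requires $X=Y=\kappa M$ with all links saturated, which is possible if and only if Partition has a solution. The value $X=0$ is possible, and any possible $X$ can be lowered together with $Y$. Hence the draw from node $i$ ranges over an interval $[-d,\sigma-d]$, where $\sigma\le\sigma^\star$, with equality if and only if Partition has a solution.

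At nodes $1,\dots,n$, take the bounds $[l-d\mathbf 1,\ (u\vee x^\star)-d\mathbf 1]$. The point $x^\star$, together with $X=0$ at every node, gives a feasible state. Let

$$J(P)=\sum_{i=1}^n\max(P_i+d-u_i,0).$$

The optimal value is zero if and only if $D+[0,\sigma]^n$ meets $[l,u]$. This means that $D$ meets $[l-\sigma\mathbf 1,u]$, that is, $\sigma=\sigma^\star$.

**2nd case: $D^\uparrow$ is not convex.** The set $D^\uparrow$ is a finite union of rational polyhedra, so some segment with rational ends in $D^\uparrow$ leaves it. Taking the ends of a gap on this segment, we obtain rational points $y^0,y^1\in D^\uparrow$ such that the open segment between them misses $D^\uparrow$.

Take $q$ copies of $D$, with each terminal on its own node and with bounds that do not bind. Every state is then feasible. Let $P^t\in\mathbb R^n$ be the injections of copy $t$, and define

$$J(P)=\min\Big\{\sum_{t,i}\max\big(P^t_i-(1-\mu_t)y^0_i-\mu_ty_i^1,\,0\big):\ \mu\in[0,1]^q,\ \sum_tw_t\mu_t=M\Big\}.$$

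This function is convex, nondecreasing and of the required form. The optimal value is zero if and only if some admissible $\mu$ satisfies $(1-\mu_t)y^0+\mu_ty^1\in D^\uparrow$ for all $t$. This means that $\mu\in\{0,1\}^q$, that is, that Partition has a solution. □

## 7 Conclusion

We have considered an active power OPF problem with fixed voltage magnitudes and nondecreasing costs. Under the usual angle bound, feasibility alone makes the relaxation exact, with any number of storage units and DC links and on any topology whose AC loops carry phase shifters. The reason is that the linking property of each device survives interconnection.

For convex costs, the only hard step is to find one state that meets the lower bounds. Once it is known, the same state serves for all such costs and all upper bounds. Regular devices are exactly those for which exactness always holds.

Some questions remain open:

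- Which networks with cycles admit an efficient computation of a reference state? Proposition 4 only proves weak NP-hardness.
- How large can the gap be for a device that is nearly linked, such as a generator with loose ramp limits?
- What replaces the linking property when reactive powers are bounded? Feasibility is then not sufficient, even for one line with fixed magnitudes (Kocuk et al. 2016).
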